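# A Short Convergence Proof for Linear Bearing-Based Control and Estimation of Rigid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Zelazo proved three convergence theorems for a linear bearing-based protocol on a fixed undirected graph, covering leaderless formation control, leader-follower control, and network localization. All three assume infinitesimal bearing rigidity. The last two also need fixed agents placed consistently with the bearings, two of them at distinct points. This paper derives the three theorems, in every dimension $d\ge2$, from one scalar identity: the squared distances from the state to all admissible copies of the target decrease at the same rate. The nearest copy therefore never changes, and rigidity makes the distance to it decay exponentially. The proof starts from the definition of rigidity and is the same for any number of fixed agents. It uses no formula for the rigidity matrix, no Laplacian factorization, and no spectral theory.

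## I. Introduction

Bearing rigidity describes when the directions between neighboring agents determine a network up to translation and scaling [2]. Zhao and Zelazo [1] used it to analyze a linear protocol that serves both as a formation controller and as a position estimator. A planar estimator of this kind was given earlier by Zhu and Hu [3]. The main results of [1], Theorems 3–5, prove global exponential convergence on infinitesimally bearing rigid undirected networks and identify the limit. They cover the case of no fixed agents and the case of at least two, placed feasibly at distinct points.

The shortest proofs we know are those of [1] and of the journal treatment [4], which also gives necessary and sufficient conditions for localization and is followed in the survey [5]. These proofs compute the Jacobian of the bearing function, factor a matrix-weighted Laplacian to find its null space, and then split into cases. With fixed agents, they show that a block of the Laplacian is positive definite, solve for the equilibrium, and apply the stability theorem for linear systems. Without fixed agents, [1] applies the theorem that a positive semi-definite linear flow converges to a projection onto the null space. Lyapunov proofs exist for related problems, including matrix-weighted consensus [6, Thm. 2] and a recent sliding-mode bearing controller [7, Sec. III]. They also rely on the Laplacian, with a separate orthogonality calculation followed by an eigenvalue bound.

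This paper gives one direct argument for all cases. On an infinitesimally bearing rigid undirected network, the state converges to the translated and scaled copy of the target that is nearest to the initial state, among the copies that agree with the fixed agents. Here the scale factor may be any real number. Each theorem of [1] then follows by writing down that copy. The Jacobian computation, the factorization, the block elimination, and both results from linear system theory are no longer needed, and no result from the references is used in the proofs.

The ingredients have precedents. The least-squares function $J$ below appears in [4, Eq. (4)], and the small perturbation in our Lemma 1 is taken from the proof of [4, Lemma 1]. The invariance of the nearest point is a continuous-time form of a known property of sequences that are Fejér monotone with respect to an affine subspace [8, Fact 2.1(vi)]. Distances to an arbitrary solution are also used to analyze network flows for linear equations [9]. Our contribution is the shorter proof obtained by combining these ideas.

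*Notations.* The graph $\mathcal G=(\mathcal V,\mathcal E)$ is fixed, undirected, and connected, with $\mathcal V=\{1,\dots,n\}$ and $n\ge2$. The neighbors of $i$ form the set $\mathcal N_i$. A vector $x\in\mathbb R^{dn}$, $d\ge 2$, has blocks $x_1,\dots,x_n\in\mathbb R^d$, and $\mathbf 1\otimes a$ is the vector whose blocks all equal $a$. Norms are Euclidean.

## II. Preliminaries on Bearing Rigidity

Only definitions are needed, and we use those of [1], [2]. A *framework* $\mathcal G(p)$ consists of the graph and a configuration $p\in\mathbb R^{dn}$ in which adjacent agents have different positions. Its *bearings* are
$$
g_{ij}=\frac{p_j-p_i}{\|p_j-p_i\|},\qquad \{i,j\}\in\mathcal E .
$$
The *bearing function* $F_B(p)$ lists these vectors, one for each edge. A vector $w\in\mathbb R^{dn}$ is an *infinitesimal bearing motion* if the derivative of $F_B$ at $p$ in the direction $w$ is zero. It is *trivial* if it combines a translation and a scaling, that is, if $w=\mathbf 1\otimes a+bp$ with $a\in\mathbb R^d$ and $b\in\mathbb R$.

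**Definition 1 (Infinitesimal Bearing Rigidity).** We call $\mathcal G(p)$ *infinitesimally bearing rigid* when it has no nontrivial infinitesimal bearing motion.

## III. Problem Formulation

Fix a framework $\mathcal G(p^*)$ with bearings $g^*_{ij}$, and put
$$
P_{ij}=P_{ji}=I_d-g^*_{ij}(g^*_{ij})^{\mathrm T}.
$$
This is the orthogonal projection whose null space is spanned by $p_j^*-p_i^*$. Divide the agents into a set $\mathcal V_l$ of fixed agents, possibly empty, and a set $\mathcal V_f$ of followers. The protocol of [1] is
$$
\begin{aligned}
x_i(t)&=p_i^*, && i\in\mathcal V_l,\\
\dot x_i(t)&=-\sum_{j\in\mathcal N_i}P_{ij}\bigl(x_i(t)-x_j(t)\bigr), && i\in\mathcal V_f.
\end{aligned}\tag{1}
$$
Collecting coefficients puts the follower equations in the form
$$
\dot x_f=-\mathcal L_{ff}x_f-\mathcal L_{fl}\,p_l^* .\tag{2}
$$
We use these matrices only to express the limit as [1] does. The protocol has two interpretations.

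### A. Bearing-Based Formation Control

Here $x(t)=p(t)$ lists the positions of moving agents, and the fixed agents are called *leaders*.

**Problem 1 (Formation Control).** Steer the agents so that $g_{ij}(t)\to g_{ij}^*$ on every edge.

The prescribed bearings and leader positions $p_l$ are *feasible* if some configuration realizes both. As in [1], we assume feasibility, and we take $p^*$ to be such a configuration. The followers need only its bearings to run (1).

### B. Bearing-Based Network Localization

Here $p^*=p$ lists the true positions of stationary agents, and $x(t)=\hat p(t)$ lists their estimates. The fixed agents know their positions and are called *anchors*. The subscript $a$ then replaces $l$.

**Problem 2 (Network Localization).** Update the estimates so that $\hat p(t)\to p$.

## IV. Convergence Analysis

The following hypothesis is implied by Assumption 1 of [1] in the control setting, and it is Assumption 2 of [1] in the localization setting.

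**Assumption 1.** Infinitesimal bearing rigidity holds for $\mathcal G(p^*)$.

### A. Convergence to the Nearest Copy

A *copy* of $p^*$ is a vector $q=\mathbf 1\otimes a+bp^*$ with $a\in\mathbb R^d$ and $b\in\mathbb R$. It is *admissible* if $q_i=p_i^*$ for all $i\in\mathcal V_l$. The admissible copies form an affine subspace $\mathcal S$ containing $p^*$.

Let $\mathcal W$ be the linear space of vectors that vanish at the fixed agents and are perpendicular to $\mathcal S$, meaning orthogonal to every difference of two points of $\mathcal S$. Define
$$
J(x)=\sum_{\{i,j\}\in\mathcal E}\|P_{ij}(x_i-x_j)\|^2 .
$$

**Lemma 1.** *Under Assumption 1, there is $\lambda>0$ such that $J(w)\ge\lambda\|w\|^2$ for all $w\in\mathcal W$.*

*Proof.* Suppose $w\in\mathcal W$ and $J(w)=0$. On every edge, $w_j-w_i$ is then a multiple of $p_j^*-p_i^*$, so $p^*+\varepsilon w$ has the same bearings as $p^*$ for all small $|\varepsilon|$. Thus $w$ is an infinitesimal bearing motion, and hence trivial. It follows that $p^*+w$ and $p^*$ both lie in $\mathcal S$, so $w$ is orthogonal to itself and $w=0$.

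Therefore $J$ has a positive minimum $\lambda$ on the unit sphere of $\mathcal W$, and the inequality follows by scaling. If $\mathcal W=\{0\}$, any $\lambda>0$ works. ∎

**Theorem 1 (Convergence to the Nearest Copy).** *Under Assumption 1, let $x(t)$ be any trajectory of (1), and let $\bar q$ be the point of $\mathcal S$ nearest to $x(0)$. With $\lambda$ as in Lemma 1,*
$$
\|x(t)-\bar q\|\le e^{-\lambda t}\,\|x(0)-\bar q\|,\qquad t\ge0.\tag{3}
$$

*Proof.* Take any $q\in\mathcal S$ and put $z=x-q$. Then $z$ vanishes at the fixed agents. Also $P_{ij}(z_i-z_j)=P_{ij}(x_i-x_j)$ on every edge, because $q_i-q_j$ is a multiple of $p_i^*-p_j^*$. Adding the two terms contributed by each edge gives
$$
\frac12\frac{d}{dt}\|x-q\|^2
=-\sum_{i\in\mathcal V}\sum_{j\in\mathcal N_i}z_i^{\mathrm T}P_{ij}(z_i-z_j)
=-J(z)=-J(x).\tag{4}
$$
The last expression does not depend on $q$. The squared distances to all points of $\mathcal S$ thus decrease by the same amount, and $\bar q$ remains the nearest point at all times.

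In particular, $x(t)-\bar q$ is perpendicular to $\mathcal S$ and so lies in $\mathcal W$. By (4) and Lemma 1,
$$
\frac{d}{dt}\|x-\bar q\|^2\le-2\lambda\|x-\bar q\|^2 .
$$
Hence $e^{2\lambda t}\|x(t)-\bar q\|^2$ is nonincreasing, which proves (3). ∎

This completes the analysis of the dynamics. It remains to find $\bar q$ in each setting.

### B. Application to Formation Control

#### 1) Leaderless Case

Write $c(x)=\frac1n\sum_i x_i$ for the centroid of $x$ and $s(x)=\|x-\mathbf 1\otimes c(x)\|$ for its scale. The vector $r^*=p^*-\mathbf 1\otimes c(p^*)$ is nonzero, since adjacent agents have different target positions.

**Theorem 2 (Leaderless Control; [1, Thm. 3]).** *Under Assumption 1 and with no leaders, every trajectory $p(t)$ converges exponentially to*
$$
p(\infty)=\mathbf 1\otimes c(p(0))+\frac{(r^*)^{\mathrm T}p(0)}{\|r^*\|^2}\,r^* .
$$
*The limit has centroid $c(p(0))$ and scale $|(r^*)^{\mathrm T}p(0)|/\|r^*\|$. Problem 1 is solved whenever $(r^*)^{\mathrm T}p(0)>0$.*

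*Proof.* Now $\mathcal S$ consists of all vectors $\mathbf 1\otimes a+br^*$, and the two summands are orthogonal. The point nearest to $p(0)$ therefore has $a=c(p(0))$ and $b=(r^*)^{\mathrm T}p(0)/\|r^*\|^2$. By Theorem 1, this point is the limit.

Its centroid is $a$, its scale is $|b|\,\|r^*\|$, and its edge vectors are $b(p_j^*-p_i^*)$. If $b>0$, then by continuity $g_{ij}(t)$ is defined for large $t$ and tends to $g_{ij}^*$. ∎

#### 2) Leader-Follower Case

The analysis in [1] takes all agents to be at distinct points (see the proof of its Lemma 4), and [4] makes this a standing assumption. Beyond adjacent pairs, we need it for only one pair of fixed agents. Section V-B shows that it cannot be dropped altogether.

**Theorem 3 (Leader-Follower Control; [1, Thm. 4]).** *Suppose that $p_l$ is feasible, that two leaders have distinct positions, and that Assumption 1 holds. Then $\mathcal L_{ff}$ is invertible, and for every $p_f(0)$ the followers converge exponentially to*
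$$
p_f(\infty)=p_f^*=-\mathcal L_{ff}^{-1}\mathcal L_{fl}\,p_l .
$$
*In particular, the limit has all the prescribed bearings.*

*Proof.* Let $i$ and $j$ be the two leaders. An admissible copy satisfies $a+bp_i^*=p_i^*$ and $a+bp_j^*=p_j^*$, which force $b=1$ and $a=0$. Thus $\mathcal S=\{p^*\}$, and Theorem 1 gives exponential convergence to $p^*$.

The point $p_f^*$ is an equilibrium of (2). It is the only one, because every trajectory converges to it. The square system $\mathcal L_{ff}y=-\mathcal L_{fl}p_l$ therefore has the unique solution $y=p_f^*$, which gives both invertibility and the formula. ∎

### C. Application to Network Localization

**Theorem 4 (Anchor-Based Localization; [1, Thm. 5]).** *Suppose that $\mathcal G(p)$ is infinitesimally bearing rigid and that two anchors have distinct positions. For every $\hat p_f(0)$, the estimates converge exponentially to*
$$
\hat p_f(\infty)=p_f=-\mathcal L_{ff}^{-1}\mathcal L_{fa}\,p_a ,
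$$
*so Problem 2 is solved.*

*Proof.* Apply Theorem 3 with $p^*=p$ and with the anchors as leaders. The true configuration shows that the data are feasible. ∎

We close the analysis with three remarks, all under Assumption 1.

(a) *What remains of the earlier proofs.* The function $J$ is the quadratic form of the Laplacian. When two fixed agents have distinct positions, Lemma 1 expresses the same fact as the positive definiteness of $\mathcal L_{ff}$ in [1]. Here it is obtained directly from Definition 1, together with its leaderless counterpart. Since the limit is known in advance, the Schur complement condition of [1, Lemma 5] is unnecessary, and the signs of the limiting bearings in Theorem 3 need no separate check.

(b) *No loss in the rate.* If $\mathcal W\neq\{0\}$, the constant chosen in the proof of Lemma 1 is the largest one for which (3) holds for all trajectories. To see this, take a unit vector $w\in\mathcal W$ with $J(w)=\lambda$ and start at $x(0)=p^*+w$. Then $\bar q=p^*$, and by (4) the derivative of $\|x-\bar q\|^2$ at $t=0$ is exactly $-2\lambda$.

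(c) *A single leader.* Theorem 1 also covers this case, for which [1] states no convergence theorem. If agent 1 is the only leader, then $\mathcal S$ is a line, and projecting onto it gives
$$
p_i(\infty)=p_1^*+b\,(p_i^*-p_1^*),\qquad
b=\frac{\sum_k(p_k^*-p_1^*)^{\mathrm T}(p_k(0)-p_1^*)}{\sum_k\|p_k^*-p_1^*\|^2}.
$$

## V. Examples

### A. An Example for Formation Control

Consider the example of [1, Fig. 1], with two agents in the plane, no leaders, and a vertical target bearing. Write $x_i=(u_i,v_i)$. The admissible copies form the hyperplane $u_1=u_2$, and $J(x)=(u_1-u_2)^2$ is twice the squared distance to it. Theorem 1 therefore holds with $\lambda=2$. In the limit, each agent has its initial height, and both have horizontal coordinate $(u_1(0)+u_2(0))/2$.

### B. An Example for Network Localization

Let $p_1=p_2=(0,0)$, $p_3=(1,0)$, and $p_4=(0,1)$, and join every pair except $\{1,2\}$.

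This framework is infinitesimally bearing rigid. Differentiating $p_j-p_i=\|p_j-p_i\|g_{ij}$ shows that an infinitesimal bearing motion $w$ has $w_j-w_i$ parallel to $p_j-p_i$ on each edge. Subtract a translation so that $w_1=0$. The edges at agent 1 give $w_3=(\alpha,0)$ and $w_4=(0,\beta)$. The edge $\{3,4\}$ gives $\alpha=\beta$, and the edges at agent 2 give $w_2=0$. Hence $w=\alpha p$.

If agents 1 and 2 are the anchors, the incorrect estimate $\hat p=2p$ is nevertheless an equilibrium. Two anchors at the same point are therefore not enough in Theorem 4.

## VI. Conclusions

For a fixed undirected graph and an infinitesimally bearing rigid target, protocol (1) converges exponentially to the admissible copy nearest to its initial state. The proof consists of identity (4) and one application of the definition of rigidity. The three convergence theorems of [1] are the cases in which every copy is admissible or only one is. Identity (4) pairs the two ends of each edge, so the argument does not cover directed graphs.

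## References

Numbered statements are cited from the arXiv versions.

[1] S. Zhao and D. Zelazo, "Bearing-based distributed control and estimation of multi-agent systems," in *Proc. European Control Conference*, 2015. arXiv:1503.08473.

[2] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Transactions on Automatic Control*, vol. 61, no. 5, pp. 1255–1268, 2016. arXiv:1408.6552.

[3] G. Zhu and J. Hu, "A distributed continuous-time algorithm for network localization using angle-of-arrival information," *Automatica*, vol. 50, 2014.

[4] S. Zhao and D. Zelazo, "Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions," *Automatica*, vol. 69, 2016. arXiv:1502.00154.

[5] S. Zhao and D. Zelazo, "Bearing rigidity theory and its applications for control and estimation of network systems: Life beyond distance rigidity," *IEEE Control Systems Magazine*, vol. 39, no. 2, pp. 66–83, 2019. arXiv:1803.05505.

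[6] M. H. Trinh and H.-S. Ahn, "Theory and applications of matrix-weighted consensus," arXiv:1703.00129, 2017.

[7] M. H. Trinh, C. V. Nguyen, Q. V. Tran, and T. V. Pham, "Adaptive stabilization of a leaderless bearing-constrained formation with disturbances," arXiv:2609.06355, 2026.

[8] H. H. Bauschke, M. N. Dao, and W. M. Moursi, "On Fejér monotone sequences and nonexpansive mappings," arXiv:1507.05585, 2015.

[9] G. Shi, B. D. O. Anderson, and U. Helmke, "Network flows that solve linear equations," arXiv:1510.05176, 2015.
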